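# A Square-Root Exponent for Minimizing Monotone Low-Rank Quasi-Concave Functions over Cuts and Matchings, Optimal for Cuts under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact minimization of a quasi-concave function of $k$ linear costs over the $s$-$t$ cuts or the perfect matchings of a graph. For fixed $k$, Goyal and Ravi gave an FPTAS for both problems under monotonicity, growth and positivity conditions. For cuts in a graph with $m$ edges, non-negative costs and a non-decreasing function, we give an exact algorithm that solves $m^{O(k)}2^{O(\sqrt{km})}$ minimum cut problems.

We prove a matching lower bound. Under the Exponential Time Hypothesis (ETH), there is a $\delta>0$ such that, for every fixed $k\ge2$, the minimum product of $k$ costs over undirected $s$-$t$ cuts cannot be $(1+\epsilon)$-approximated in time $2^{\delta\sqrt{km}}\epsilon^{-\delta k}$ times a polynomial. So under ETH, both our exponent and the exponent of $1/\epsilon$ in the FPTAS are optimal up to constant factors. Unconditionally, the largest number of breakpoints of a one-parameter minimum cut problem is $2^{\Theta(\sqrt m)}$.

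For perfect matchings in a simple graph with $n$ vertices, we solve the problem exactly with $2^{O(\sqrt{kn}\log^2n)}$ linear minimizations. The same bound holds for the number of vertices of any $k$-dimensional projection of the perfect matching polytope. We do not know whether this bound is tight.

Key words: Quasi-concave programming; parametric minimum cut; perfect matching; shadows of polytopes; Exponential Time Hypothesis.

## 1 Introduction

Goyal and Ravi [9] give a fully polynomial time approximation scheme (FPTAS) for minimizing a class of low-rank quasi-concave functions. Their scheme returns an extreme point, so it applies to spanning trees, $s$-$t$ paths, $s$-$t$ cuts and perfect matchings. In this paper we ask how far these applications can be improved. Can the dependence on the error be reduced substantially, and what does it cost to remove the error altogether? We begin with the class of objectives.

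**Definition 1.1** *A function $g$ on a convex set is* quasi-concave *if $\{y : g(y)\ge\alpha\}$ is convex for every $\alpha$. A function $f$ has* rank at most $k$ *if $f(x)=g(a_1^Tx,\dots,a_k^Tx)$ for some function $g$ and vectors $a_1,\dots,a_k$.*

The following functions are quasi-concave and non-decreasing on the non-negative orthant.

1. The product $g(y)=y_1y_2\cdots y_k$. For $k=2$ and $s$-$t$ cuts, this gives the Minimum Product Cut problem of [9].
2. The mean-risk objective $g(y)=y_1+\sqrt{y_2}$.
3. Any sum $\sum_i g_i(y_i)$ of non-decreasing concave costs.

For fixed $k$, the algorithm of [9] solves $\epsilon^{-k}$ times a polynomial number of linear problems. Other approximation schemes appear in [8, 15, 17], and Kelner and Nikolova [14] give a smoothed analysis.

Exact algorithms list the vertices of the projection of the feasible set into the space of costs. For fixed $k$ there are polynomially many such vertices for spanning trees [20] and for global cuts [1]. For paths and $k=2$, the worst-case number is $n^{\Theta(\log n)}$, by results of Gusfield [10] and Carstensen [5]. Nikolova et al. [19] use this to optimize exactly.

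The other two applications are less well understood, and the closest earlier work concerns them. For $s$-$t$ cuts, Carstensen [4] constructs a one-parameter problem with $m$ arcs and $2^{\Omega(\sqrt m)}$ breakpoints; see also Mulmuley [18]. We know of no earlier upper bound of the form $2^{o(n)}$, even for graphs of bounded degree. For bipartite perfect matchings, Hrubeš and Yehudayoff [11] place the largest number of vertices of a planar projection between $2^{\Omega(\log^2n)}$ and $2^{O(n)}$, and they ask for its true order.

We determine the exponent for cuts up to a constant factor. For $2\le k\le m/\log^2m$, the largest number of cost vectors that linear objectives with non-negative capacities can single out is $2^{\Theta(\sqrt{km})}$ (Theorems 3.3 and 4.2). In particular, Carstensen's example is optimal up to the constant in the exponent. For non-negative costs and non-decreasing $g$, we minimize exactly within the same exponential bound. Under ETH this is optimal for every fixed $k\ge2$, and so is a dependence $\epsilon^{-\Theta(k)}$ on the error (Theorem 4.4).

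For perfect matchings in simple graphs, we reduce the bound for planar projections to $2^{O(\sqrt n\log^2n)}$. The result extends to non-bipartite graphs and to higher rank (Theorem 3.6).

Several ingredients come from earlier work.

- Kane, Lovett and Moran [13] infer the signs of many linear forms from comparisons among a few.
- Identifying a solution by a few of its coordinates is the idea of a teaching set [7].
- Our analysis of matchings uses ball growing [2], with the cost charged to the smaller side as in decremental graph algorithms [3]. It contracts small tight odd sets, as Svensson and Tarnawski [22] do.
- Our lower bound places exponentially many cuts on a parabola, in the spirit of [4, 18]. It passes from a parabola to a product by the device of Matsui [16].

The main new step is the structural statement in Lemmas 3.2 and 3.5. It shows that fixing one small part of an optimal solution controls its competitors at all scales of cost simultaneously.

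### 1.1 Model and Assumptions

Let $G=(V,E)$ have $n$ vertices and $m\ge2$ edges, and let $S\subseteq\{0,1\}^E$ be non-empty. We are given $A=[a_1\cdots a_k]\in\mathbb R^{E\times k}$ and wish to solve
$$\min_{x\in S}\ g(A^Tx),\tag{1.1}$$
where $g$ is quasi-concave on $\mathrm{conv}(A^TS)$. We consider two settings.

**(C)** $S$ consists of the incidence vectors of the cuts $\delta^+(U)$, with $s\in U$ and $t\notin U$, in a directed graph. An undirected edge is treated as two opposite arcs with the same costs. When solving (1.1), we assume that $A\ge0$ and that $g$ is non-decreasing.

**(M)** $S$ consists of the incidence vectors of the perfect matchings of a simple undirected graph. There is no further assumption on $A$ or $g$.

We do not need the growth condition or the gradient oracle of [9]. In statements about running time, $A$ is rational, $g$ is accessed by comparing its values at given points, and "poly" denotes a polynomial in the input length. The counting bounds hold for all real $A$. We write $\log$ for the logarithm to base two.

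**Definition 1.2** *A vector $w\in\mathbb R^E$ is* admissible *in setting (C) if $w\ge0$. In setting (M), every $w$ is admissible. A point $y\in A^TS$ is* exposed *if it is the unique minimizer of $\lambda^Ty$ over $A^TS$ for some $\lambda$ such that $A\lambda$ is admissible.*

Suppose admissible edge weights depend affinely on $k-1$ parameters. Each full-dimensional linear piece of the optimal value function then gives a different exposed point. Exposed points are also all that is needed to solve (1.1).

**Proposition 1.3** *In both settings, the minimum of $g$ over $A^TS$ is attained at an exposed point.*

*Proof:* At a convex combination of points, a quasi-concave function is at least its minimum over those points. In (M), the exposed points are the vertices of $\mathrm{conv}(A^TS)$, and the claim follows.

In (C), every point of $A^TS$ dominates a convex combination of the vertices of $\mathrm{conv}(A^TS)+\mathbb R^k_+$. Each such vertex is the unique minimizer for some $\lambda\ge0$, so it is exposed. The claim follows because $g$ is non-decreasing. ■

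The idea of the algorithm is to divide the multipliers $\lambda$ into cells according to how they compare *sparse* integer vectors. We show that within one cell, an exposed point is determined by a small part of a solution attaining it. Allowing vectors with more non-zero entries increases the number of cells but shrinks the part that must be guessed. Balancing these two costs gives the square root.

**Outline.** Section 2 presents the algorithm in a general form. Section 3 applies it to cuts and matchings. Section 4 proves the lower bounds.

## 2 Exact Algorithm

The algorithm needs the following structure.

**Definition 2.1** *Let $\mathcal Z\subseteq\mathbb Z^E$ be a finite set that is closed under negation and contains the unit vectors. Let $K$ be a positive integer, and let $\mathcal F$ be a family of subsets of $S$.*

*We call $(\mathcal Z,K,\mathcal F)$ a* certificate system *if, for every admissible $w$ and every minimizer $x$ of $w^Tx$ over $S$, some $F\in\mathcal F$ contains $x$ and has the following property. Whenever $x'\in F$ and $\theta:=w^T(x'-x)>0$, we can write*
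$$x'-x=z_1+\dots+z_p,\qquad p\le K,\quad z_i\in\mathcal Z,\quad |w^Tz_i|\le K\theta.\tag{2.1}$$

Given such a system, consider the linear forms
$$\lambda\ \mapsto\ (A\lambda)^T(K^2z-jz'),\qquad z,z'\in\mathcal Z,\quad j\in\{-K^2,\dots,K^2\}.\tag{2.2}$$
Two vectors of $\mathbb R^k$ belong to the same *cell* if each of these forms has the same sign ($-$, $0$ or $+$) at both. Taking $j=0$ shows that the sign of $(A\lambda)^Tz$ is constant on a cell for every $z\in\mathcal Z$. In particular, $A\lambda$ is admissible either at all points of a cell or at none.

> **Input:** $A$, $g$ and a certificate system $(\mathcal Z,K,\mathcal F)$.
>
> 1. Compute one point $\lambda$ in every cell of the forms (2.2).
> 2. For each computed $\lambda$ such that $A\lambda$ is admissible, and each non-empty $F\in\mathcal F$, find a minimizer of $(A\lambda)^Tx$ over $F$ and add it to a list.
> 3. Return a solution in the list with the least value of $g(A^Tx)$.

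Figure 1: **Algorithm $\mathcal E$ for Exact Minimization**

We first show that a cell determines the sign of any difference of the form (2.1). We then deduce correctness and bound the running time.

**Lemma 2.2** *Let $\lambda$ and $\tilde\lambda$ lie in the same cell, and put $w=A\lambda$ and $\tilde w=A\tilde\lambda$. If $\theta=w^T(x'-x)>0$ and (2.1) holds, then $\tilde w^T(x'-x)>0$.*

*Proof:* Choose $z^*\in\{\pm z_1,\dots,\pm z_p\}$ maximizing $w^Tz^*$. Then $0<w^Tz^*\le K\theta$, and so $\tilde w^Tz^*>0$. Put
$$j_i=\left\lfloor K^2\,\frac{w^Tz_i}{w^Tz^*}\right\rfloor\in\{-K^2,\dots,K^2\}.$$
We have $w^T(K^2z_i-j_iz^*)\ge0$, so the same inequality holds for $\tilde w$. Moreover,
$$\sum_i j_i>\frac{K^2\theta}{w^Tz^*}-p\ \ge\ K-p\ \ge\ 0.$$
Summing over $i$ gives $K^2\tilde w^T(x'-x)\ge\big(\sum_ij_i\big)\tilde w^Tz^*>0$. ■

**Lemma 2.3** *For every exposed point $y$, the list in Step 2 contains a solution $x'$ with $A^Tx'=y$.*

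*Proof:* Let $\lambda$ expose $y$, and let $x\in S$ satisfy $A^Tx=y$. Take the set $F$ that Definition 2.1 provides for $A\lambda$ and $x$. Let $\tilde\lambda$ be the computed point in the cell of $\lambda$, and let $x'$ be the solution found for $\tilde\lambda$ and $F$.

If $A^Tx'\ne y$, then $(A\lambda)^T(x'-x)>0$. Lemma 2.2 then gives $(A\tilde\lambda)^T(x'-x)>0$. Since $x\in F$, this contradicts the choice of $x'$. ■

**Lemma 2.4** *There are at most $(7K^2|\mathcal Z|^2)^k$ cells. Step 1 can be carried out in time $(K|\mathcal Z|)^{O(k)}\,\mathrm{poly}$.*

*Proof:* Let $c(H,k)$ be the largest number of sign vectors of $H$ linear forms on $\mathbb R^k$. A new non-zero form splits a cell into at most three parts, and it can split only cells that meet its kernel. Hence
$$c(H,k)\le c(H-1,k)+2c(H-1,k-1),$$
and induction gives $c(H,k)\le(2H+1)^k$. In (2.2) we have $H\le3K^2|\mathcal Z|^2$.

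To list the cells, add the forms one at a time and test the three extensions of each current sign vector by linear programming. By homogeneity, the conditions $>0$ and $<0$ may be replaced by $\ge1$ and $\le-1$. ■

Together with Proposition 1.3, these lemmas prove the following.

**Theorem 2.5** *If $S$ has a certificate system $(\mathcal Z,K,\mathcal F)$, then there are at most $(7K^2|\mathcal Z|^2)^k|\mathcal F|$ exposed points. Given the system, Algorithm $\mathcal E$ solves (1.1) with at most that many linear minimizations over members of $\mathcal F$, and $(K|\mathcal Z|)^{O(k)}|\mathcal F|\,\mathrm{poly}$ additional time.*

## 3 Applications to Cuts and Matchings

We now construct certificate systems for the two settings. The flows and dual solutions below appear only in the analysis. The algorithm does not have to find them.

### 3.1 Cuts

We need a small explicit family of sets that can hit any collection of large disjoint sets.

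**Lemma 3.1** *Let $\Omega$ be a set of size $u\ge2$, and let $L\ge2$. In time $2^{O(u/L+\log^2u)}$ one can list a family $\mathcal X$ of subsets of $\Omega$, each of size $O(u/L+1)$, with the following property. For any disjoint subsets of $\Omega$, each of size at least $L$, some member of $\mathcal X$ meets all of them.*

*Proof:* Identify $\Omega$ with a subset of $\mathbb F_P$, where $P\in[u,2u]$ is prime. Put $J=\lceil2P/L\rceil\le P$. A *progression* is a sequence $(\alpha j+\beta)_{0\le j<J}$ with $\alpha,\beta\in\mathbb F_P$.

Let $\mathcal X$ consist of all unions $X_1\cup\dots\cup X_{\lfloor\log J\rfloor}$ in which $X_i\subseteq\Omega$ consists of at most $J/2^i$ terms of some progression. Each union has at most $J$ elements, and the number of choices is at most
$$\prod_{i=1}^{\lfloor\log J\rfloor}P^2\,(e2^i)^{J/2^i}=2^{O(J+\log^2u)}.$$

For uniformly random $\alpha$ and $\beta$, the terms of a progression are uniform and pairwise independent. The number of terms in a given set of size at least $L$ has mean at least two, and variance at most its mean. By Chebyshev's inequality, the set is missed with probability at most $1/2$. So for any collection of such sets, some progression meets at least half of them.

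We start with at most $u/L\le J/2$ disjoint sets. In round $i$, at most $J/2^i$ of them remain. Choose a progression that meets at least half of these, and put one term from each set that it meets into $X_i$. No set remains after round $\lfloor\log J\rfloor$. ■

Delete loops and isolated non-terminal vertices. Let $\Omega$ be the set of the $2m$ ends of arcs. The *volume* of $T\subseteq V$ is the number of arc ends at vertices of $T$. Connectivity refers to the underlying undirected graph. Fix an integer $L\ge2$.

Let $\mathcal Z$ contain the unit vectors and their negatives. Also include every $\{0,\pm1\}$-vector supported on the arcs entering or leaving some connected set of volume less than $L$.

A connected set of volume less than $L$ can be recovered from one of its vertices and $L$ bits. To see this, explore its arc ends in a fixed order, and record for each one whether the opposite end belongs to the set. Therefore
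$$|\mathcal Z|\le2m+2m\,2^L3^L\le4m\,6^L,\tag{3.1}$$
and the exploration also lists $\mathcal Z$.

For each member of the family $\mathcal X$ from Lemma 3.1, let $X$ be the set of vertices at its arc ends. For each $X_0\subseteq X$, put into $\mathcal F$ the set of cuts $\delta^+(U)$ with $U\cap X=X_0$. Then
$$|\mathcal F|\le2^{O(m/L+\log^2m)}.\tag{3.2}$$
Minimizing a non-negative weight over a member of $\mathcal F$ takes one minimum cut computation.

**Lemma 3.2** *$(\mathcal Z,4m,\mathcal F)$ is a certificate system for $s$-$t$ cuts.*

*Proof:* Let $w\ge0$, let $x$ be the vector of a minimum cut $\delta^+(U^*)$, and let $\varphi$ be a maximum flow. Put
$$r_e=\min\{\varphi_e,\,w_e-\varphi_e\}.$$
Let $\omega_e=1$ if $\varphi_e>w_e/2$, and $\omega_e=0$ otherwise. Then $|\varphi_e-\omega_ew_e|=r_e$.

For $\theta\ge0$, a *$\theta$-cluster* is a connected component of the graph $(V,\{e:r_e>\theta\})$. The clusters for all values of $\theta$ form a laminar family. Hence the inclusion-minimal clusters of volume at least $L$ are disjoint. By Lemma 3.1, one of our sets $X$ meets all of them. It then meets every cluster of volume at least $L$, for every $\theta$. Let $F$ be defined by $X$ and $X_0=U^*\cap X$.

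Let $x'\in F$ be the vector of $\delta^+(U')$, where $U'\cap X=X_0$, and suppose that $\theta=w^T(x'-x)>0$. For both $U=U^*$ and $U=U'$, the capacity of the cut exceeds the flow value by
$$\sum_{e\in\delta^+(U)}(w_e-\varphi_e)+\sum_{e\in\delta^-(U)}\varphi_e\ \le\ \theta.\tag{3.3}$$
Thus every arc entering or leaving either set has $r_e\le\theta$. It follows that $U'\setminus U^*$ and $U^*\setminus U'$ are unions of $\theta$-clusters. These clusters avoid $X\cup\{s,t\}$, so each has volume less than $L$.

For $T\subseteq V$, define a vector $z_T$ by
$$z_T(e)=\omega_e\big(\mathbf 1_T(u)-\mathbf 1_T(v)\big),\qquad e=(u,v).$$
This is additive over disjoint sets $T$. Hence $z_{U'}-z_{U^*}$ is a sum of at most $2m$ vectors $\pm z_T\in\mathcal Z$, one for each of the clusters above. Flow is conserved at every vertex of such a cluster, so
$$|w^Tz_T|=\Big|\sum_{e=(u,v)}(\omega_ew_e-\varphi_e)\big(\mathbf 1_T(u)-\mathbf 1_T(v)\big)\Big|\le m\theta.$$

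It remains to handle $x'-z_{U'}$ and $x-z_{U^*}$. For either set $U$, this difference is a 0-1 vector. It equals one on the arcs of $\delta^+(U)$ with $\omega_e=0$ and on the arcs of $\delta^-(U)$ with $\omega_e=1$. In the first case $w_e\le2(w_e-\varphi_e)$, and in the second case $w_e\le2\varphi_e$. By (3.3), $w_e\le2\theta$ in both cases.

These two differences therefore contribute at most $2m$ signed unit vectors, each of absolute weight at most $2\theta$. This proves (2.1) with $K=4m$. ■

Take $L=\lceil2\sqrt{m/k}\rceil$. Substituting (3.1) and (3.2) into Theorem 2.5, and using $\log^2m=O(\sqrt m)$, gives the following.

**Theorem 3.3** *For $s$-$t$ cuts in a directed or undirected graph with $m$ edges and $k\le m$ costs, there are at most $m^{O(k)}2^{O(\sqrt{km})}$ exposed points. If the costs are non-negative and $g$ is non-decreasing and quasi-concave, then (1.1) can be solved exactly and deterministically in time $m^{O(k)}2^{O(\sqrt{km})}\,\mathrm{poly}$. The implied constants are absolute.*

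### 3.2 Perfect Matchings

Let $M$ be a minimum-weight perfect matching for $w$. We use Edmonds' theorem [6] with a laminar optimal dual solution; see [21, Chapters 25 and 26]. It provides real numbers $\pi_v$, a laminar family $\mathcal L$ of odd sets of size at least three, and numbers $\gamma_B>0$ and $r_e\ge0$, such that
$$w_e=\pi_u+\pi_v+\sum_{B\in\mathcal L:\ e\in\delta(B)}\gamma_B+r_e\qquad(e=uv).\tag{3.4}$$
Moreover, $r_e=0$ on $M$, and $|M\cap\delta(B)|=1$ for all $B\in\mathcal L$. Note that $|\mathcal L|<n$.

Write $z(\delta(B))=\sum_{e\in\delta(B)}z_e$. For $\theta\ge0$, let $W_\theta$ be the set of $z\in\mathbb Z^E$ such that

- $z_e=0$ whenever $r_e>\theta$;
- $z(\delta(v))=0$ for every vertex $v$;
- $z(\delta(B))=0$ whenever $\gamma_B>\theta$.

By (3.4),
$$|w^Tz|\le n\theta\|z\|_1\qquad\text{for all }z\in W_\theta.\tag{3.5}$$

For an $M$-alternating cycle $C$, let $\chi_C$ equal $1$ on $C\setminus M$, $-1$ on $C\cap M$, and zero elsewhere. Call $C$ *$\theta$-cheap* if $\chi_C\in W_\theta$. We will use the following consequence of the definition.

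$(*)$ *Let $C$ be $\theta$-cheap, and let $B$ be a singleton or a set of $\mathcal L$ with $\gamma_B>\theta$. Then $C\cap\delta(B)$ is either empty or consists of the edge of $M\cap\delta(B)$ and exactly one other edge.*

Fix an integer $R\ge2$, and put
$$\rho=\lceil R\ln n\rceil+1,\qquad L=20(\rho+R).$$
For $X\subseteq M$, let $H(\theta,X)$ be the graph on $V$ formed by the edges of all $\theta$-cheap cycles that avoid $X$. This graph can only lose edges when $\theta$ decreases or $X$ grows.

Call a component of $H(\theta,X)$ *good* if, for each of these cycles $C$ inside it, $\chi_C$ is a sum of at most $n$ vectors of $W_\theta$, each of $\ell_1$-norm at most $L$. The next lemma shows that a component that is not good can be split by fixing few edges.

**Lemma 3.4** *Let $U$ be the vertex set of a component of $H(\theta,X)$ that is not good. Then there are $X'\subseteq M$ and a non-empty $U'\subseteq U$ such that $U'$ is a union of components of $H(\theta,X\cup X')$, and*
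$$|U'|\le|U|/2,\qquad |X'|\le|U'|/R.$$

*Proof:* We have $|U|>2R$, since otherwise every cycle in $U$ has at most $L$ edges. Every vertex of $U$ lies on an alternating cycle in $U$, so $M$ matches $U$ to itself.

Call $B\in\mathcal L$ *relevant* if $\gamma_B>\theta$ and both of its *sides*, $U\cap B$ and $U\setminus B$, are non-empty. By connectivity and $(*)$, the edge of $M\cap\delta(B)$ then lies inside $U$.

**Case 1: some relevant set has two sides of size at least $R$.** Let $X'=M\cap\delta(B)$ for this set $B$, and let $U'$ be its smaller side. The claim follows from $(*)$.

From now on, every relevant set has a *small side*, with fewer than $R$ vertices. The small sides form a laminar family, because $\mathcal L$ is laminar and no two small sides cover $U$. The maximal small sides and the remaining singletons partition $U$ into *blocks* of size at most $R$.

Exactly one edge of $M$ leaves each block. We call its end in the block the *base* of the block. For cycles in $U$, property $(*)$ holds with any block in place of $B$.

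Two blocks are adjacent if an edge of $H(\theta,X)$ joins them. Let $d(T,T')$ be the least total size of the blocks on a path from $T$ to $T'$, with both ends included.

**Case 2: $d(T_0,T_1)>2(\rho+R)$ for some blocks $T_0,T_1$.** No block is within distance $\rho+R$ of both. By symmetry, assume that the blocks within this distance of $T_0$ contain at most $|U|/2$ vertices.

Assign to each block the interval
$$I(T)=\big(\,d(T_0,T)-|T|,\ d(T_0,T)\,\big].$$
Let $n_j$ be the number of blocks whose interval contains the integer $j$, and put $V_j=n_1+\dots+n_j$. Then $V_1=1$ and $V_j\le n$.

Some $j\in\{2,\dots,\rho\}$ has $n_j\le V_j/R$. Otherwise $V_{j-1}<e^{-1/R}V_j$ for all these $j$, which gives $V_\rho>e^{(\rho-1)/R}\ge n$.

For this $j$, let $U'$ be the union of the blocks with $d(T_0,T)-|T|<j$. Then $V_j\le|U'|\le|U|/2$. Let $X'$ consist of the edges of $M$ that leave the blocks with $j\in I(T)$. Thus $|X'|\le n_j\le|U'|/R$.

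Suppose a block $T\subseteq U'$ is adjacent to a block $T'$ outside $U'$. Then $d(T_0,T)\ge d(T_0,T')-|T'|\ge j$, so $j\in I(T)$. By $(*)$, no $\theta$-cheap cycle that avoids $X\cup X'$ leaves $T$. Hence none leaves $U'$, as required.

**Case 3: all distances are at most $2(\rho+R)$.** We show that $U$ is good, contrary to assumption.

Let $\mathcal Q$ consist of the singletons of $U$ and all small sides. Each member of $\mathcal Q$ lies inside one block. For an integer vector $z$ supported on the edges of the component, put
$$\partial z=\big(z(\delta(Q))\big)_{Q\in\mathcal Q}.$$
Such a vector belongs to $W_\theta$ exactly when $\partial z=0$.

For a block $T$, let $e_T\in\{0,1\}^{\mathcal Q}$ indicate the sets that contain its base. A *link* between distinct blocks $T$ and $T'$ is an integer vector $p$, supported on the edges of the component, such that
$$\partial p=e_T+e_{T'},\qquad\|p\|_1\le|T|+|T'|.$$
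The unit vector of a matching edge between two blocks is a link.

Let $C$ be a $\theta$-cheap cycle in $U$ that avoids $X$. If $C$ lies in one block, then $\|\chi_C\|_1\le R$ and there is nothing to prove. Otherwise, delete the matching edges of $C$ that join different blocks. By $(*)$, each remaining path starts at the base of a block $T$, runs inside $T$, crosses to a block $T'$, and runs inside $T'$ to its base.

The restriction $p$ of $\chi_C$ to such a path is a link. Indeed, let $Q\in\mathcal Q$ lie in $T$. The only edge of $C$ that touches $T$ and is not on the path is the matching edge leaving $T$. Since $\chi_C(\delta(Q))=0$, the value $p(\delta(Q))$ is one if $Q$ contains the base and zero otherwise. The same holds in $T'$, and the path touches no other block.

It follows that any two adjacent blocks have a link. It also follows that
$$\chi_C=\sum_{i=1}^{2q}(-1)^ip_i,\qquad2q\le n,\tag{3.6}$$
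where $p_1,\dots,p_{2q}$ are consecutive links around a cycle of blocks.

Fix a block $T_0$. For each block $T$, take the alternating sum of links along a shortest path from $T$ to $T_0$. This gives a vector $o_T$ with
$$\partial o_T=e_T\pm e_{T_0},\qquad\|o_T\|_1\le2d(T,T_0)\le4(\rho+R).$$
Here $o_{T_0}=0$, with the minus sign.

In (3.6), replace each link $p_i$ between blocks $T$ and $T'$ by $p_i-o_T-o_{T'}$. The sum is unchanged, because each $o_T$ occurs once with each sign. Each new term has norm at most $10(\rho+R)$, and its image under $\partial$ is $0$ or $\pm2e_{T_0}$.

Since $\partial\chi_C=0$, the terms with image $2e_{T_0}$ can be paired with those with image $-2e_{T_0}$. After adding up each pair, we have written $\chi_C$ as a sum of at most $n$ vectors of $W_\theta$, each of norm at most $L$. ■

Let $\mathcal Z=\{z\in\mathbb Z^E:\|z\|_1\le L\}$. For each set $X$ of at most $(n\log n)/R$ edges, put into $\mathcal F$ the set of perfect matchings that contain $X$.

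**Lemma 3.5** *$(\mathcal Z,n^2L,\mathcal F)$ is a certificate system for perfect matchings.*

*Proof:* The set $W_\theta$ changes only at the finitely many values $r_e$ and $\gamma_B$. Start with $X=\emptyset$, and process these values, together with zero, in decreasing order. At each value $\theta$, apply Lemma 3.4 and add $X'$ to $X$ for as long as some component of $H(\theta,X)$ is not good. Components never merge, and each application splits one, so the process terminates.

In each application, charge $1/R$ to every vertex of $U'$. Whenever a vertex is charged, the size of its component is at least halved. Hence the final set satisfies $|X|\le(n\log n)/R$.

A cycle that avoids the final $X$ avoids all its earlier versions. So for every $\theta\ge0$, each $\theta$-cheap cycle avoiding $X$ has the decomposition required of a good component.

Now let $M'\supseteq X$ be a perfect matching with $\theta=w(M')-w(M)>0$. The cycles of $M\triangle M'$ avoid $X$. Summing (3.4) over these cycles gives
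$$\theta=\sum_C\Big(\sum_{e\in C\setminus M}r_e+\sum_{B\in\mathcal L}\gamma_B\,\chi_C(\delta(B))\Big).$$
Here $\chi_C(\delta(B))=|(M\triangle C)\cap\delta(B)|-1$ is a non-negative integer, because $B$ is odd. All terms are therefore non-negative, and every one of these cycles is $\theta$-cheap.

Thus the difference of the two incidence vectors is a sum of at most $n^2$ vectors in $\mathcal Z\cap W_\theta$. By (3.5), each has absolute weight at most $nL\theta$. ■

Since $m\le\binom n2$, we have $\log|\mathcal Z|=O(R\log^2n)$ and $\log|\mathcal F|=O((n/R)\log^2n)$. Taking $R=\lceil2\sqrt{n/k}\rceil$ in Theorem 2.5 gives the following.

**Theorem 3.6** *Let $G$ be a simple graph with $n$ vertices, and let $k\le n$. Every linear image in $\mathbb R^k$ of the perfect matching polytope of $G$ has at most $2^{O(\sqrt{kn}\log^2n)}$ vertices. Every quasi-concave function of $k$ linear costs can be minimized exactly over the perfect matchings of $G$, deterministically, in time $2^{O(\sqrt{kn}\log^2n)}\,\mathrm{poly}$.*

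In particular, every planar projection of the Birkhoff polytope of $n\times n$ doubly stochastic matrices has at most $2^{O(\sqrt n\log^2n)}$ vertices.

## 4 Lower Bounds

One family of undirected graphs shows that both parts of Theorem 3.3 are tight, the second under ETH.

Let $k\ge2$, $\ell=\lfloor k/2\rfloor$, $p\ge1$ and $N=\ell p$. Partition $\{1,\dots,N\}$ into groups $I_1,\dots,I_\ell$ of size $p$. If $i$ is the $j$-th element of its group, put $\beta_i=N4^j$. Let
$$W=\sum_{j=1}^pN4^j,\qquad D=15NW^2.$$

The graph has vertices $s$, $t$, and $u_i,v_i$ for $1\le i\le N$. We describe a cut by $\sigma,\tau\in\{\pm1\}^N$. Here $\sigma_i=1$ means that $u_i$ is on the side of $s$, and $\tau_i=1$ means the same for $v_i$. Writing $[\cdot]$ for an indicator, define
$$b_r=\frac12\sum_{i\in I_r}\beta_i(\sigma_i-\tau_i),\qquad q_r=2\sum_{\substack{i,j\in I_r\\ i\ne j}}\beta_i\beta_j\,[\sigma_i\ne\tau_j],$$
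where the second sum is over ordered pairs. Both quantities are integers, with $|b_r|\le W$ and $0\le q_r\le2W^2$.

Let $\Gamma=\sum_{i\ne j}\beta_i\beta_j-\sum_i\beta_i^2$, with both sums taken within one group.

**Lemma 4.1** *If $\tau_i=-\sigma_i$ for all $i\in I_r$, then $q_r-b_r^2=\Gamma$. Otherwise $q_r-b_r^2>\Gamma+3N^2$.*

*Proof:* Put $\mu_i=(\sigma_i+\tau_i)/2\in\{0,\pm1\}$. We have $2[\sigma_i\ne\tau_j]=1-\sigma_i\tau_j$ and $\sigma_i\tau_i=2\mu_i^2-1$. Expanding gives
$$q_r-b_r^2=\Gamma+2\sum_{i\in I_r}\beta_i^2\mu_i^2-\Big(\sum_{i\in I_r}\beta_i\mu_i\Big)^2.$$
This proves the first claim.

For the second, let $\beta$ be the largest $\beta_i$ in the group with $\mu_i\ne0$. Then $|\sum_i\beta_i\mu_i|\le4\beta/3$. The excess over $\Gamma$ is therefore at least $2\beta^2/9\ge32N^2/9$. ■

We now define the costs $a_{2r-1}$ and $a_{2r}$. For distinct $i,j\in I_r$, the edge $u_iv_j$ has cost $2\beta_i\beta_j$ in both. For $i\in I_r$, the terminal edges have the following costs.

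| Edges | $a_{2r-1}$ | $a_{2r}$ |
|---|---|---|
| $u_it$ and $sv_i$ | $D^2/p+D\beta_i$ | $D^2/p-D\beta_i$ |
| $su_i$ and $v_it$ | $D^2/p-D\beta_i$ | $D^2/p+D\beta_i$ |

These entries are positive integers, and all other entries are zero. If $k$ is odd, add an edge $st$ and let $a_k$ be its unit vector, so that the last cost of every cut is one.

Exactly one terminal edge is cut at each non-terminal vertex. The cost vector $y$ of a cut therefore satisfies
$$y_{2r-1}=2D^2+q_r+2Db_r,\qquad y_{2r}=2D^2+q_r-2Db_r.\tag{4.1}$$

**Theorem 4.2** *For $k\ge2$ and $m\ge3k$, there is an undirected graph with at most $m$ edges and $k$ non-negative costs that has $2^{\Omega(\sqrt{km})}$ exposed points. Consequently, for $2\le k\le m/\log^2m$, the largest possible number of exposed points is $2^{\Theta(\sqrt{km})}$.*

*Proof:* Fix a cut with $\tau=-\sigma$, and let $b_r^*$ be its values of $b_r$. Choose the positive multipliers $\lambda_{2r-1}=D-b_r^*$ and $\lambda_{2r}=D+b_r^*$, with $\lambda_k=1$ if $k$ is odd. By (4.1), every cut satisfies
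$$\lambda^Ty=\text{constant}+2D\sum_r\Big((q_r-b_r^2)+(b_r-b_r^*)^2\Big).$$
By Lemma 4.1, the minimizers are the cuts with $\tau=-\sigma$ and $b_r=b_r^*$ for all $r$.

For such cuts, $b_r=\sum_{i\in I_r}\beta_i\sigma_i$ determines $\sigma$ on $I_r$, so the minimizer is unique. Since $y$ determines every $b_r$, we obtain $2^{\ell p}$ distinct exposed points.

The graph has at most $\ell(p^2+3p)+1\le5\ell p^2$ edges. Taking $p=\lfloor\sqrt{m/(5\ell)}\rfloor$ gives the lower bound. The upper bound is Theorem 3.3, since $k\log m\le\sqrt{km}$ in the stated range. ■

To bound the running time of arbitrary algorithms, we encode an independent set problem in the choice among these cuts. Let $H$ be a graph on $\{1,\dots,N\}$ with at most $N$ edges, and let $\alpha(H)$ be its independence number. Define
$$h=\sum_{\substack{ij\in E(H)\\ i<j}}[\sigma_i\ne\tau_j]+\sum_i\deg_H(i)\,[\sigma_i=1]+\sum_i[\sigma_i=-1].$$
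This is the value of the cut under non-negative weights on the edges $u_iv_j$, $u_it$ and $su_i$. It satisfies $0\le h\le4N$.

Add these weights to both $a_1$ and $a_2$, creating edges where necessary. Then (4.1) holds with $q_r$ replaced by $\tilde q_r$, where $\tilde q_1=q_1+h$ and $\tilde q_r=q_r$ for $r>1$. The new graph has $m\le6\ell p^2$ edges.

**Lemma 4.3** *Let $\epsilon=1/(2D^2)$. From any cut that minimizes $y_1\cdots y_k$ to within a factor $1+\epsilon$, one can compute $\alpha(H)$ in polynomial time.*

*Proof:* Consider the integer
$$\Phi=\sum_r(\tilde q_r-b_r^2).$$
Suppose first that $\tau=-\sigma$. Let $I=\{i:\sigma_i=1\}$, and let $e(I)$ be the number of edges of $H$ inside $I$. An edge of $H$ contributes three to the first two sums defining $h$ if it lies inside $I$, and one otherwise. Hence
$$\Phi=\ell\Gamma+|E(H)|+N+2e(I)-|I|.$$
Since $\alpha(H)\ge|I|-e(I)$, the minimum of $2e(I)-|I|$ is $-\alpha(H)$. If $\tau\ne-\sigma$, then Lemma 4.1 gives $\Phi>\ell\Gamma+3N^2$, which exceeds the value just found. Therefore
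$$\min\Phi=\ell\Gamma+|E(H)|+N-\alpha(H).$$

It remains to show that a $(1+\epsilon)$-approximate cut minimizes $\Phi$. By (4.1),
$$y_{2r-1}y_{2r}=4D^4(1+\xi_r),\qquad\xi_r=\frac{\tilde q_r-b_r^2}{D^2}+\frac{\tilde q_r^2}{4D^4}.$$
Put $Z=3W^2$, so that $D=5NZ$. Both $\tilde q_r$ and $|\tilde q_r-b_r^2|$ are at most $Z$, and hence $|\xi_r|\le2Z/D^2\le1/2$. In this range $|\ln(1+\xi)-\xi|\le\xi^2$, so
$$\big|D^2\ln(1+\xi_r)-(\tilde q_r-b_r^2)\big|\le\frac{5Z^2}{D^2}=\frac1{5N^2}.$$
Summing over $r$ gives
$$\Big|D^2\ln\frac{y_1\cdots y_k}{(4D^4)^\ell}-\Phi\Big|\le\frac15.$$
Since $\Phi$ is an integer, a cut that does not minimize $\Phi$ has product at least $e^{3/(5D^2)}>1+\epsilon$ times the optimum. ■

ETH states that for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. We use the following standard consequence of the sparsification lemma [12]. Under ETH there is a $\delta_0>0$ such that $\alpha(H)$ cannot be computed in time $O(2^{\delta_0(|V(H)|+|E(H)|)})$.

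**Theorem 4.4** *Assume ETH. There is a constant $\delta>0$ such that the following holds for every fixed $k\ge2$. Consider minimizing the product of $k$ non-negative integer costs over the $s$-$t$ cuts of an undirected graph with $m$ edges, where every cut has positive value in each cost. No deterministic algorithm, given such an instance and $\epsilon\in(0,1)$, finds a $(1+\epsilon)$-approximate solution in time*
$$2^{\delta\sqrt{km}}\ \epsilon^{-\delta k}\ \mathrm{poly},$$
*even if the polynomial depends on $k$.*

*Proof:* Given a graph $H$, let $N=\ell p$ be the least multiple of $\ell$ that is at least $|V(H)|+|E(H)|$. Add isolated vertices so that $H$ has $N$ vertices. Build the instance of Lemma 4.3, which takes time polynomial in $N$.

Since $k\le3\ell$ and $m\le6\ell p^2$, we have $\sqrt{km}<5N$. Also $1/\epsilon=O(N^62^{8p})$. For fixed $k$, an algorithm as in the statement would therefore compute $\alpha(H)$ in time
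$$2^{5\delta N}\,2^{24\delta N}\,N^{O(1)}.$$
This contradicts ETH when $\delta=\delta_0/30$. ■

The product is non-decreasing and homogeneous of degree $k$, and each of the $k$ costs is positive on every cut. These instances therefore satisfy conditions (P1)–(P3) of [9].

## 5 Conclusions

For $s$-$t$ cuts and any fixed rank $k\ge2$, we have determined how far the FPTAS of [9] can be improved, under ETH and up to constant factors in the exponents. Its factor $\epsilon^{-k}$ cannot be reduced to $\epsilon^{-\delta k}$. The error can be removed entirely at a cost of $2^{O(\sqrt{km})}$, and no algorithm improves substantially on both exponents at once. In particular, Minimum Product Cut can be solved exactly in time $2^{O(\sqrt m)}\,\mathrm{poly}$, but under ETH not in time $2^{o(\sqrt m)}\,\mathrm{poly}$.

For perfect matchings we have proved only an upper bound. The largest number of vertices of a planar projection now lies between $2^{\Omega(\log^2n)}$ and $2^{O(\sqrt n\log^2n)}$. Whether it is quasi-polynomial, as it is for paths, remains open.
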